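# A Short Reduction from the Space Constrained to the Fixed Cost Assortment Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the relationship between two assortment problems, one in which products compete for limited space and one in which each offered product carries a fixed cost. Consider a random utility choice model with nonnegative product revenues and efficiently computable expected revenues. Feldman and Paul (2019) proved that an exact polynomial-time algorithm for the fixed cost problem gives a $\frac{1-\epsilon}{3}$-approximation under a space constraint and a $\frac{1-\epsilon}{2}$-approximation under a cardinality constraint. We prove both statements with one chain of inequalities. The algorithm sets fixed costs proportional to the best revenue found so far, cuts the resulting assortment into feasible blocks, keeps the best assortment seen, and repeats. Under the same assumptions, we then remove the $\epsilon$ and raise the space constrained guarantee to $\frac12$, using $n^2$ calls to the fixed cost algorithm for $n$ products.

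## 1 Introduction

A retailer who decides what to stock must account for substitution, since each product she adds can draw customers away from the others. A choice model describes this effect and assigns an expected revenue to every assortment. Carrying a product also uses resources, and there are two standard ways to model this. The space constrained problem requires the assortment to fit on a shelf of given size. The fixed cost problem has no shelf, but charges the retailer for each product that she offers.

Feldman and Paul (2019) connected the two problems for every random utility maximization (RUM) choice model. Their main theorem turns an exact polynomial-time algorithm for the fixed cost problem into a $\frac{1-\epsilon}{3}$-approximation for the space constrained problem. The guarantee becomes $\frac{1-\epsilon}{2}$ when all products have unit size. Their proof bisects on a Lagrange multiplier, mixes the two assortments that bracket the capacity, and rounds the larger one through a knapsack linear program.

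In this paper, we give a shorter proof. The idea is to let the retailer rent as many shelves as she likes, at a rent equal to the best revenue she has so far earned from one shelf. The fixed costs are scaled to cover the rent of all shelves but one. If her profit more than covers the remaining shelf, then some shelf earns more than its rent, and she has found a better assortment. If it does not, then her current assortment is already within the required factor of the optimum.

**Contributions.** Throughout, product revenues are nonnegative and expected revenues can be evaluated in polynomial time, as the algorithm of Feldman and Paul also requires. Our main contribution is the proof of their theorem in Section 2. It consists of an elementary packing bound and one chain of inequalities, which shows that each round closes at least a $1/n$ fraction of the remaining gap. The packing bound also gives their result on the duality gap.

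The remaining results are not needed for this proof. With an exact fixed cost algorithm, we show that $O(\log(n/\epsilon))$ rounds suffice and that $n$ rounds eliminate $\epsilon$. A different choice of fixed costs then gives a $\frac12$-approximation for every space constraint. Finally, the proof in Section 2 carries over to fixed cost algorithms that are only approximate, with a corresponding loss in the guarantee.

**Literature Review.** Expected revenue under a RUM model is subadditive, and an exact fixed cost algorithm is what the auction literature calls a demand oracle. The closest earlier work, besides Feldman and Paul (2019), is therefore on budgeted maximization with demand oracles. Dobzinski et al. (2011) gave a constant factor approximation for subadditive functions under a cardinality constraint. Badanidiyuru et al. (2012) obtained $\frac12$ for a cardinality constraint and $\frac{1}{2+\epsilon}$ for a knapsack constraint, for each constant $\epsilon>0$. Their results already imply the ratios of Feldman and Paul. They solve a linear program with one variable per set and, in the knapsack case, enumerate sets of large items. Cutting an oversized set into feasible blocks and keeping the best is their rounding step (see their Lemma 5.2). We use this step without the linear program.

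The shortest earlier argument that we know is Lemma 3.5 of Bei et al. (2012). It is stated with ratio $\frac18$, improvable to $\frac{1}{4+\epsilon}$, and with retuned prices it reaches the ratios of Feldman and Paul. It brackets the optimal value and tries a grid of guesses. For a good guess, it distinguishes whether or not the oracle's answer fits. An answer that does not fit is trimmed to a set that fills at least half the budget, and an exchange argument shows that this set is worth its price. Our proof shares the use of prices proportional to size and of half-full sets. It needs no guess of the optimum, no distinction between answers that fit and answers that do not, and no exchange argument. The oracle's answer is compared with only one other set, the constrained optimum.

Several other ingredients are classical. Using the current objective value as the next price is the idea behind the method of Dinkelbach (1967) for ratio problems. Closing a fixed fraction of a gap in each round is a standard way to analyze greedy and local search algorithms, as in Nemhauser et al. (1978). The packing bound is bin packing folklore. Proposition 3.1 adapts the analysis of Newton's method by Radzik (1992), and Section 3.2 uses the familiar knapsack device of guessing an item of the optimal solution. What we add is the combination of the price update with the splitting step, together with the weights of Section 3.2. We are not aware of an earlier ratio of exactly $\frac12$ for a general space constraint.

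### 1.1 Organization

Section 2 states the two problems and proves the main theorem in full. Section 3 improves the number of rounds and the approximation ratio, and Section 4 concludes. Appendix A treats approximate fixed cost algorithms.

## 2 The Two Assortment Problems

Let $N=\{1,\dots,n\}$ be the set of products. Product $j$ has revenue $r_j\ge0$ and size $c_j\geq 0$, and it is purchased from assortment $S$ with probability $\Pr_j(S)$. We write
$$\mathrm{Rev}(S)=\sum_{j\in S}r_j\Pr{}_j(S)\qquad\text{and}\qquad C(S)=\sum_{j\in S}c_j.$$
The data are rational, and $\mathrm{Rev}(S)$ can be computed in polynomial time.

Under a RUM model, a customer's utilities induce a random ranking of the products and the no-purchase option. This ranking does not depend on the assortment, and she takes her highest ranked available option. We need only the following consequence.

**Fact 2.1.** *If $B_1,\dots,B_m$ partition $S$, then $\mathrm{Rev}(S)\le\sum_{l=1}^m\mathrm{Rev}(B_l)$.*

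*Proof.* A customer who picks $j\in B_l$ from $S$ also picks it from $B_l$, so $\Pr_j(S)\le\Pr_j(B_l)$. Multiply by $r_j$ and sum over $j\in S$. □

Given a capacity $C\ge 0$, we call $S$ *feasible* if $C(S)\le C$. The **space constrained assortment problem** is
$$\mathrm{OPT}_c=\max_{S\subseteq N:\;C(S)\le C}\mathrm{Rev}(S),\tag{1}$$
and $S^*$ denotes an optimal solution. The **cardinality constrained assortment problem** is the case in which every $c_i=1$, where we may take $C$ to be an integer. Given costs $f_i\ge0$, the **fixed cost assortment problem** is
$$\mathrm{OPT}_f=\max_{S\subseteq N}\Big\{\mathrm{Rev}(S)-\sum_{i\in S}f_i\Big\}.\tag{2}$$

We discard all products with $c_i>C$. To exclude such a product from (2), it suffices to give it a fixed cost above $\max_j r_j$. We may also assume that $C>0$, since otherwise all remaining products have size zero and we can set $C=1$.

### 2.1 Splitting an Assortment into Feasible Blocks

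Let $\beta=2$ for the space constrained problem and $\beta=1$ for the cardinality constrained problem. Give product $i$ the *weight* $w_i=\beta c_i/C$, and write $w(S)=\sum_{i\in S}w_i$. Since $S^*$ is feasible, $w(S^*)\le\beta$. We regard the empty assortment as a single empty block.

**Lemma 2.2.** *Any assortment $S$ can be partitioned in polynomial time into $m$ feasible blocks, where $1\le m\le n$ and $m-1\le w(S)$.*

*Proof.* Under a cardinality constraint, cut $S$ into blocks of exactly $C$ products and at most one smaller block. Under a space constraint, start from singletons and, as long as two blocks each have size at most $C/2$, merge them. Either way, every block is feasible and all but at most one have weight at least $1$. □

### 2.2 Improving the Best Known Assortment

The algorithm maintains a feasible assortment $T$, which is initially empty, and repeats the following step.

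> **Round.** Let $v=\mathrm{Rev}(T)$. Solve (2) with $f_i=v\,w_i$, and split the solution $S$ into blocks $B_1,\dots,B_m$ by Lemma 2.2. Replace $T$ by the assortment of highest revenue among $T,B_1,\dots,B_m$.

**Proposition 2.3.** *If a round takes $\mathrm{Rev}(T)$ from $v$ to $v'$, then*
$$\mathrm{OPT}_c-(1+\beta)v\le n(v'-v).$$

*Proof.* We have
$$\mathrm{OPT}_c-\beta v\;\le\;\mathrm{Rev}(S^*)-v\,w(S^*)\;\le\;\mathrm{Rev}(S)-v\,w(S)\;\le\;mv'-(m-1)v.\tag{3}$$
The first inequality uses $w(S^*)\le\beta$, and the second uses the optimality of $S$. For the third, every block earns at most $v'$, so $\mathrm{Rev}(S)\le mv'$ by Fact 2.1, while $w(S)\ge m-1$ by Lemma 2.2. Subtracting $v$ leaves $m(v'-v)$ on the right. This is at most $n(v'-v)$ because $v'\ge v$. □

This gives the main theorem of Feldman and Paul (2019, Theorem 2.6).

**Theorem 2.4.** *Suppose that the fixed cost assortment problem under a RUM choice model can be solved exactly in polynomial time. Then, for every $\epsilon\in(0,1)$, running $\lceil n\ln(1/\epsilon)\rceil$ rounds is a polynomial-time $\frac{1-\epsilon}{3}$-approximation for the space constrained problem and a polynomial-time $\frac{1-\epsilon}{2}$-approximation for the cardinality constrained problem.*

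*Proof.* The gap $G=\mathrm{OPT}_c-(1+\beta)\mathrm{Rev}(T)$ starts at $\mathrm{OPT}_c$. By Proposition 2.3, each round lowers it by $(1+\beta)(v'-v)\ge v'-v\ge G/n$. After $K=\lceil n\ln(1/\epsilon)\rceil$ rounds,
$$G\le(1-1/n)^K\,\mathrm{OPT}_c\le\epsilon\,\mathrm{OPT}_c,$$
which says that $\mathrm{Rev}(T)\ge\frac{1-\epsilon}{1+\beta}\mathrm{OPT}_c$. Each fixed cost is a weight times the revenue of an assortment. It therefore has polynomial encoding length, and every round takes polynomial time. □

The same splitting bounds the Lagrangian relaxation
$$\mathrm{OPT}_\lambda=\max_{S\subseteq N}\{\mathrm{Rev}(S)+\lambda(C-C(S))\}.$$
This recovers Theorem 2.7 of Feldman and Paul (2019). The cardinality case is implicit in Lemma 5.2 of Badanidiyuru et al. (2012).

**Theorem 2.5.** *Under any RUM choice model, if $c_i\le C$ for all $i\in N$, then $\min_{\lambda\ge0}\mathrm{OPT}_\lambda\le3\,\mathrm{OPT}_c$. Under a cardinality constraint, $3$ can be replaced by $2$.*

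*Proof.* Let $\lambda=\beta\,\mathrm{OPT}_c/C$. Every feasible block earns at most $\mathrm{OPT}_c$. By Fact 2.1 and Lemma 2.2, every $S$ therefore satisfies $\mathrm{Rev}(S)\le(1+w(S))\mathrm{OPT}_c=\mathrm{OPT}_c+\lambda C(S)$. Hence $\mathrm{OPT}_\lambda\le\mathrm{OPT}_c+\lambda C=(1+\beta)\mathrm{OPT}_c$. □

## 3 Sharpening the Guarantees

In this section, we continue to assume that (2) is solved exactly. The analysis in Section 2.2 used only two properties of the nonnegative weights:

- **(a)** Every $S$ can be partitioned in polynomial time into $m$ feasible blocks, where $1\le m\le n$ and $m-1\le w(S)$.
- **(b)** $w(S^*)\le\beta$.

We first count the rounds more carefully for any such weights. We then construct weights that achieve $\beta=1$ for a general space constraint.

### 3.1 Counting the Rounds

**Proposition 3.1.** *Suppose that the weights satisfy (a) and (b). After $n$ rounds, $\mathrm{Rev}(T)\ge\frac{1}{1+\beta}\mathrm{OPT}_c$. For $\epsilon\in(0,1)$, after $\lceil\log_4(n^2/\epsilon)\rceil$ rounds, $\mathrm{Rev}(T)\ge\frac{1-\epsilon}{1+\beta}\mathrm{OPT}_c$.*

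*Proof.* Let $v_t$, $S_t$ and $m_t$ be the values of $v$, $S$ and $m$ in round $t$, and set
$$g_t=\mathrm{Rev}(S_t)-v_t\big(1+w(S_t)\big).$$
Subtracting $v_t$ throughout (3) gives
$$\mathrm{OPT}_c-(1+\beta)v_t\;\le\;g_t\;\le\;m_t(v_{t+1}-v_t).\tag{4}$$

The revenue after $K$ rounds is $v_{K+1}$. For the analysis, we run one further round. If $g_t\le0$ for some $t\le K+1$, then $v_{K+1}\ge v_t\ge\mathrm{OPT}_c/(1+\beta)$ and we are done. Suppose then that $g_1,\dots,g_{K+1}$ are all positive. For $t\le K$,
$$\begin{aligned}
g_t&\ge\mathrm{Rev}(S_{t+1})-v_t\big(1+w(S_{t+1})\big)\\
&=g_{t+1}+(v_{t+1}-v_t)\big(1+w(S_{t+1})\big)\\
&\ge g_{t+1}+\frac{g_t}{m_t}\,m_{t+1}.
\end{aligned}$$
The first inequality uses the optimality of $S_t$, and the second uses (4) and (a). Dividing by $g_t$ gives
$$\frac{g_{t+1}}{g_t}+\frac{m_{t+1}}{m_t}\le1.$$

It follows that $n\ge m_1>\dots>m_{K+1}\ge1$. This is impossible for $K=n$, which proves the first claim.

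Two positive numbers with sum at most $1$ have product at most $\frac14$, so also $g_{t+1}m_{t+1}\le g_tm_t/4$. By (4), $g_1\le m_1v_2\le n\,\mathrm{OPT}_c$. Therefore
$$\mathrm{OPT}_c-(1+\beta)v_{K+1}\le g_{K+1}m_{K+1}\le4^{-K}n^2\,\mathrm{OPT}_c,$$
which proves the second claim. □

The bound that Feldman and Paul (2019) give on their number of calls is the logarithm of a data-dependent quantity that is at least $n/\epsilon$. Our bound is thus no larger, up to a constant factor.

### 3.2 Reaching One Half under a Space Constraint

Scale the sizes and the capacity to integers, and index the products so that $c_1\le\dots\le c_n$. For each $k\in N$, which serves as a guess for the largest product of $S^*$, define
$$w^k_i=\begin{cases}\dfrac{c_i}{C+1-c_k}&\text{if } i<k,\\[2mm] 0&\text{if } i=k,\\ 1&\text{if } i>k.\end{cases}$$

**Lemma 3.2.** *For every $k\in N$, the weights $w^k$ satisfy (a). If $k$ is the largest index in $S^*$, they also satisfy (b) with $\beta=1$.*

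*Proof.* Put each product $i>k$ of $S$ in a block of its own. Scan the other products of $S$ in increasing order of index. Add each to the current block, and close that block as soon as its weight is at least $1$. Any leftover products form a final block. All but at most one of the blocks have weight at least $1$, so $m-1\le w^k(S)$.

The singleton blocks are feasible. Consider a block built during the scan, and remove its last product, whose size is at most $c_k$. The remaining products have indices below $k$ and total weight below $1$. Their total size is thus an integer below $C+1-c_k$, so it is at most $C-c_k$. Hence the block is feasible.

Finally, if $k$ is the largest index in $S^*$, then $w^k(S^*)=\dfrac{C(S^*)-c_k}{C+1-c_k}<1$. □

**Theorem 3.3.** *Suppose that the fixed cost assortment problem under a RUM choice model can be solved exactly in polynomial time. Then the space constrained problem has a polynomial-time $\frac12$-approximation that makes $n^2$ calls to the fixed cost algorithm.*

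*Proof.* For each $k\in N$, run $n$ rounds with the weights $w^k$ and the splitting of Lemma 3.2. Return the best of the $n$ resulting assortments, all of which are feasible. If $S^*$ is empty, there is nothing to prove. Otherwise, apply Proposition 3.1 with $\beta=1$ to the run in which $k$ is the largest index in $S^*$. □

## 4 Conclusion

The reduction from the space constrained problem to the fixed cost problem follows from the single chain (3), once the fixed costs are tied to the best revenue found so far. The choice model entered the analysis only through Fact 2.1. Theorem 3.3 therefore extends to any nonnegative subadditive set function that vanishes on the empty set, given value and demand oracles.

In that generality, Badanidiyuru et al. (2012) show that any constant ratio above $\frac12$ requires exponentially many demand queries, even under a cardinality constraint. We do not claim this lower bound for revenue functions of RUM models. A natural question is whether their additional structure allows a better reduction.

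## A Approximate Fixed Cost Algorithms

For $0<\delta\le1$, a $\delta$-approximation for (2) returns an assortment whose revenue minus fixed costs is at least $\delta\,\mathrm{OPT}_f$. From such an algorithm, Feldman and Paul (2019, Theorem A.1) obtain the ratios $\frac{(1-\epsilon)\delta}{3}$ and $\frac{(1-\epsilon)\delta}{2}$. Since $\delta\le1$, the following theorem implies both.

**Theorem A.1.** *Suppose that the fixed cost assortment problem under a RUM choice model has a polynomial-time $\delta$-approximation, and let $\epsilon\in(0,1)$. Running $\lceil n\ln(1/\epsilon)\rceil$ rounds with this algorithm gives a $\frac{(1-\epsilon)\delta}{1+2\delta}$-approximation for the space constrained problem and a $\frac{(1-\epsilon)\delta}{1+\delta}$-approximation for the cardinality constrained problem. Taking the best of $n$ such runs, with the weights $w^1,\dots,w^n$, gives the latter ratio for the space constrained problem as well.*

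*Proof.* For weights satisfying (a) and (b), the chain (3) becomes
$$\delta(\mathrm{OPT}_c-\beta v)\le\delta\,\mathrm{OPT}_f\le\mathrm{Rev}(S)-v\,w(S)\le mv'-(m-1)v\le v+n(v'-v).$$
The gap $G=\delta\,\mathrm{OPT}_c-(1+\delta\beta)\mathrm{Rev}(T)$ starts at $\delta\,\mathrm{OPT}_c$, and each round lowers it by at least $v'-v\ge G/n$. After $\lceil n\ln(1/\epsilon)\rceil$ rounds, $G\le\epsilon\delta\,\mathrm{OPT}_c$, that is,
$$\mathrm{Rev}(T)\ge\frac{(1-\epsilon)\delta}{1+\delta\beta}\,\mathrm{OPT}_c.$$
Lemma 2.2 supplies weights for the first two claims. Lemma 3.2 supplies weights for the last claim, which is trivial if $S^*$ is empty. □
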